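# Low rank subspace clustering with arbitrary monotone spectral penalties

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the decomposition of a data matrix into a nearly self-expressive dictionary and a noise matrix. Vidal and Favaro solved this non-convex problem for a nuclear norm on the coefficients and squared Frobenius norms on the two error terms. Their solution treats the singular values of the data one at a time. We allow each of the three terms to be the sum of an arbitrary nondecreasing function of the singular values. Under one convexity condition on each error term, and none on the coefficient penalty, we show that the problem still splits exactly into scalar problems. Without these conditions it need not split. Our main result is that it always splits approximately, into problems of size at most $K\times K$, along explicit groups of singular values whose indices depend on neither the data nor the penalties. If $\nu-1$ of the two conditions fail, the relative loss is $(\log\nu+o(1))/\log K$, uniformly in the size of the data. We prove that no grouping does better in the worst case, including in the leading constant. We also find an exact formula for the threshold of the polynomial thresholding operator.

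*Keywords:* Subspace clustering; Low-rank methods; Singular value thresholding; Non-convex penalties; Horn inequalities

## 1. Introduction

High-dimensional data often lie near a union of low-dimensional subspaces. A common way to find these subspaces is to write each point as a combination of the data points and to cluster the graph defined by the coefficients. When the data are noisy, it is natural to estimate clean points and coefficients together. For $D\in\mathbb R^{M\times N}$, Low Rank Subspace Clustering (LRSC) does this by solving

$$
(P_3)\qquad \min_{A,\;C=C^\top}\ \|C\|_*+\frac\tau2\|A-AC\|_F^2+\frac\alpha2\|D-A\|_F^2 .
$$

The main theorem of Vidal and Favaro (2014) reduces $P_3$ to one scalar problem for each singular value of $D$. This paper determines how much of that reduction survives when the three penalties are only assumed to be monotone.

### 1.1. Prior work on closed-form solutions

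The solution of $P_3$ is due to Favaro et al. (2011) and Vidal and Favaro (2014). Peng et al. (2018) gave its analogue for a Frobenius penalty on $C$. Zhang et al. (2016) proposed a thresholding algorithm for a model with a Schatten-$q$ regularizer. For a fixed dictionary, Yu and Schuurmans (2011) reduced self-expression to a vector problem when the loss and the regularizer are unitarily invariant norms or the rank.

The most general reductions we know of are those of Deng et al. (2026). For approximating $D$ by $A$, they allow any spectral regularizer, provided that the loss is monotone under weak majorization. Their weighted problem includes self-expression with a fixed dictionary. There the loss is a monotone function of a unitarily invariant norm, and the regularizer must also be monotone under weak majorization.

All of these reductions produce solutions that are diagonal in the singular bases of the data. For general monotone penalties such solutions can be suboptimal, so we need other tools. We use the solution of Horn's problem (Klyachko, 1998; Knutson and Tao, 1999), its multiplicative form (Klyachko, 2000; Alekseev et al., 2001), and the stability of Horn's inequalities under averaging (Bercovici and Li, 2006; Johnston and McSwiggen, 2024). We also borrow two ideas from approximation algorithms: grouping a sorted list (Fernandez de la Vega and Lueker, 1981) and averaging over shifted cuts (Hochbaum and Maass, 1985).

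### 1.2. Paper contributions

A *penalty* is a nondecreasing function $f:[0,\infty)\to[0,\infty]$ with $f(0)=0$. It may be discontinuous, and infinite values encode constraints. Write $f[X]=\sum_j f(\sigma_j(X))$, where $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$ are the singular values of $X$, continued by zeros. For three penalties $r,\ell,g$, consider

$$
(Q)\qquad J(D)=\inf_{A,C}F_D(A,C),\qquad F_D(A,C)=r[C]+\ell[A-AC]+g[D-A].
$$

Two conditions govern this problem:

- **(L)** the function $u\mapsto\ell(e^u)$ is convex on $\mathbb R$;
- **(G)** the function $g$ is convex.

The *index* $\nu\in\{1,2,3\}$ of $(r,\ell,g)$ is one plus the number of these conditions that fail. Problem $P_3$ has index 1.

Let $J_K(D)$ be the best cost among solutions that are block diagonal in the singular bases of $D$, with blocks of size at most $K$. Thresholding is the case $K=1$. Let $\rho_\nu(K)$ be the least constant such that $J_K(D)\le\rho_\nu(K)J(D)$ for all penalties of index $\nu$ and all matrices $D$ of all sizes. Our main result is

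$$
\rho_1(K)=1,\qquad \rho_\nu(K)=1+\frac{\log\nu}{\log K}+O\!\left(\frac{\log\log K}{\log^2K}\right)\quad(\nu=2,3). \tag{1}
$$

In particular, one singular value decomposition (SVD) reduces every instance of $Q$, up to a factor $1+\varepsilon$, to independent problems whose size depends only on $\varepsilon$. Table 1 lists the cases.

**Table 1.** Worst-case ratio between block solutions and the global optimum.

| Conditions satisfied | $K=1$ | $K\to\infty$ | Sections |
|---|---|---|---|
| Both (L) and (G) | $1$ | $1$ | 3 |
| Exactly one | between $3/2$ and $2$ | $1+(1+o(1))/\log_2K$ | 4, 5 |
| Neither | between $5/3$ and $3$ | $1+(1+o(1))/\log_3K$ | 4, 5 |

### 1.3. Paper outline

Section 2 recalls polynomial thresholding and defines block solutions. Section 3 solves $Q$ for index 1 and computes the threshold for $P_3$. Section 4 constructs near-optimal block solutions for arbitrary penalties, and Section 5 proves the matching lower bound. Section 6 concludes. Appendix A states the published results that we use, and Appendix B contains the longer proofs.

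## 2. Background

### 2.1. Polynomial thresholding

Let $n=\min\{M,N\}$, and let $D=U\Sigma V^\top$ be an SVD with $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_n)$. Vidal and Favaro (2014, Theorems 3 and 4) show that $P_3$ is solved by

$$
A=U\operatorname{diag}(\lambda_j)V^\top,\qquad C=V\operatorname{diag}(c_j)V^\top, \tag{2}
$$

where $(\lambda_j,c_j)$ depends only on $\sigma_j$. Below a threshold $\sigma_*$, one has $c_j=0$ and $\lambda_j=\alpha\sigma_j/(\alpha+\tau)$. Above it, $\lambda_j$ is the largest real root of $\lambda^4-\sigma_j\lambda^3+1/(\alpha\tau)$, and $c_j=1-1/(\tau\lambda_j^2)>0$. They compute $\sigma_*$ for $3\tau\le\alpha$. For $3\tau>\alpha$ they give bounds, an implicit equation and an approximation.

### 2.2. Block solutions

For $B\subseteq\{1,\dots,n\}$, let $\Sigma_B=\operatorname{diag}(\sigma_j)_{j\in B}$, and let $U_B,V_B$ consist of the corresponding columns of $U,V$. Given a partition $\pi$ of $\{1,\dots,n\}$ and square matrices $A_B,C_B$ of order $|B|$, set

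$$
A=\sum_{B\in\pi}U_BA_BV_B^\top,\qquad C=\sum_{B\in\pi}V_BC_BV_B^\top. \tag{3}
$$

Then $F_D(A,C)=\sum_BF_{\Sigma_B}(A_B,C_B)$. The infimum of the cost over solutions of the form (3) is therefore

$$
J_\pi(D)=\sum_{B\in\pi}J(\Sigma_B).
$$

We define $J_K(D)$ as the minimum of $J_\pi(D)$ over partitions into sets of size at most $K$.

The next lemma shows, in particular, that requiring $C=C^\top$ changes neither $J$ nor $J_K$. Inequalities between vectors are entrywise.

**Lemma 1.**

*(a) For any $A,C$ there is a symmetric $C_1$ with $0\preceq C_1\preceq I$, $\sigma(C_1)\le\sigma(C)$ and $\sigma(A-AC_1)\le\sigma(A-AC)$.*

*(b) If $D,D'$ are square of the same order and $\sigma(D')\le\sigma(D)$, then $D'=ZDO$ for a contraction $Z$ and an orthogonal matrix $O$, and $J(D')\le J(D)$.*

**Proof.** (a) Write $I-C=PO$ with $P\succeq0$ and $O$ orthogonal, and let $C_1$ be the positive part of $I-P$. Then $I-C_1=PZ$ for a contraction $Z$, so $\sigma(A-AC_1)\le\sigma(AP)=\sigma(A-AC)$. By (A.1), $1\le\sigma_{N+1-j}(I-C)+\sigma_j(C)$. Hence $\sigma_j(C_1)=(1-\sigma_{N+1-j}(P))_+\le\sigma_j(C)$.

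(b) The factorization follows from the two SVDs. Given a pair $(A,C)$ for $D$, use $(ZAO,O^\top CO)$ for $D'$. No singular value appearing in the cost increases. $\square$

Padding $D,A,C$ with zeros does not change the cost. When bounding the cost of a given pair from below, we may therefore assume that these matrices are square of the same order and that $0\preceq C\preceq I$. We call such a pair *normalized*.

## 3. Low rank subspace clustering with convex losses

This section treats index 1. Section 3.1 shows that the form (2) is optimal for every coefficient penalty. Section 3.2 returns to $P_3$ and computes its threshold.

### 3.1. Convex losses and arbitrary coefficient penalties

**Theorem 1.** *Suppose that (L) and (G) hold, and let $r$ be any penalty. Then $J(D)=\sum_{j=1}^n h(\sigma_j)$, where*

$$
h(\sigma)=\inf_{\lambda\ge0,\ 0\le c\le1}\ r(c)+\ell(\lambda(1-c))+g(|\sigma-\lambda|). \tag{4}
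$$

*If $(\lambda_j,c_j)$ attains $h(\sigma_j)$ for every $j$, then (2) is a global minimizer of $Q$. If $g$ is finite and strictly convex, then every optimal $A$ has an SVD with the same singular vectors as an SVD of $D$.*

**Proof.** Pairs of the form (2) give $J(D)\le\sum_jh(\sigma_j)$. Conversely, take a normalized pair and put $\lambda_j=\sigma_j(A)$ and $c_j=\sigma_j(C)$. By (A.2) and (A.4), condition (G) implies

$$
g[D-A]\ge\sum_jg(|\sigma_j-\lambda_j|). \tag{5}
$$

The numbers $1-c_j$ are the singular values of $I-C$ in increasing order. Suppose that exactly $k$ of the products $\lambda_j(1-c_j)$ are nonzero. By (A.3), the $k$ largest singular values of $A(I-C)$ are nonzero, and their logarithms weakly majorize the logarithms of those products. By (A.4) and $\ell(0)=0$, condition (L) implies

$$
\ell[A-AC]\ge\sum_j\ell(\lambda_j(1-c_j)). \tag{6}
$$

Adding (5), (6) and $r[C]=\sum_jr(c_j)$ gives $F_D(A,C)\ge\sum_jh(\sigma_j)$.

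If $g$ is finite, then $J(D)\le g[D]<\infty$, so an optimal pair gives equality in (5). If $g$ is also strictly convex, the equality case of (A.4) yields $\|D-A\|_F^2=\sum_j(\sigma_j-\lambda_j)^2$. This is equality in von Neumann's trace inequality, so $A$ and $D$ have a simultaneous SVD. $\square$

The infimum in (4) is attained when the penalties are lower semicontinuous, because we may restrict to $\lambda\le\sigma$. Condition (L) holds for every convex penalty, for $x^q$ with any $q>0$, for $\log(1+x^2)$, and for the rank. Thus both terms that involve $C$ may be non-convex in $C$.

### 3.2. Quadratic losses and the exact threshold

Vidal and Favaro eliminate $c$ from (4) first. Eliminating $\lambda$ first reduces the computation of $\sigma_*$ to a quadratic equation.

**Theorem 2.** *The threshold of the polynomial thresholding operator is*

$$
\sigma_*=\begin{cases}\dfrac{\alpha+\tau}{\alpha\sqrt\tau}&\text{if }3\tau\le\alpha,\\[2ex]\dfrac2\alpha\sqrt{(\alpha+\tau)\left(\sqrt{1+\alpha/\tau}-1\right)}&\text{if }3\tau>\alpha.\end{cases} \tag{7}
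$$

**Proof.** In (4), take $r(c)=c$, $\ell(x)=\tau x^2/2$ and $g(x)=\alpha x^2/2$, and put $t=1-c$. For fixed $t$, the optimal $\lambda$ is $\alpha\sigma/(\alpha+\tau t^2)$. The remaining cost is

$$
\varphi(t)=1-t+\frac{\sigma^2\alpha\tau t^2}{2(\alpha+\tau t^2)},
$$

which satisfies

$$
\varphi(t)-\varphi(1)=(1-t)\left(1-\frac{\sigma^2}{\chi(t)}\right),\qquad \chi(t)=\frac{2(\alpha+\tau)}{\alpha^2\tau}\cdot\frac{\alpha+\tau t^2}{1+t}.
$$

Hence $c=0$ is the unique minimizer if $\sigma^2<\min_{[0,1]}\chi$, and it is not a minimizer if $\sigma^2>\min_{[0,1]}\chi$. So $\sigma_*^2=\min_{[0,1]}\chi$.

The derivative of $\chi$ has the sign of $\tau t^2+2\tau t-\alpha$, whose positive root is $t_*=\sqrt{1+\alpha/\tau}-1$. If $3\tau\le\alpha$, then $t_*\ge1$ and the minimum is $\chi(1)$. Otherwise it is $\chi(t_*)=4(\alpha+\tau)t_*/\alpha^2$. $\square$

## 4. Low rank subspace clustering with arbitrary losses

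We now drop one or both convexity conditions. Section 4.1 shows that any solution for $D$ yields a solution for each arithmetic progression of its singular values. Section 4.2 covers $\{1,\dots,n\}$ by progressions so that little of the original cost is counted twice.

### 4.1. Arbitrary losses and a single block

We start with a sampling property of sums and products.

**Lemma 2.** *Let $X,Y$ be real square matrices of the same order, let $\circ$ denote either matrix addition or matrix multiplication, and let $a,b,m,k$ be positive integers. There are real $k\times k$ matrices $X',Y'$ such that, for $0\le i<k$,*

$$
\begin{gathered}
\sigma_{i+1}(X')\le\sigma_{a+im}(X),\qquad \sigma_{i+1}(Y')\le\sigma_{b+im}(Y),\\
\sigma_{i+1}(X'\circ Y')\ge\sigma_{a+b+m-2+im}(X\circ Y).
\end{gathered}
$$

**Proof.** See Appendix B. $\square$

Put $G=D-A$ and $R=A-AC$. When $S=(I-C)^{-1}$ exists,

$$
D=G+RS. \tag{8}
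$$

Thus $Q$ involves one sum and one product. Condition (G) lets us handle the sum by (5), and condition (L) lets us handle the product by (6). Each remaining operation requires one use of Lemma 2, which explains the role of the index.

**Lemma 3.** *Let the penalties have index $\nu\in\{2,3\}$, and let $F_D(A,C)<\infty$. There are numbers $v_j\ge0$ and $w_1\ge w_2\ge\dots\ge0$, with $\sum_j(v_j+w_j)\le F_D(A,C)$, that have the following property. For all positive integers $p,m,k,a$ such that*

$$
B=\{p+im:0\le i<k\}\subseteq\{1,\dots,n\}\quad\text{and}\quad p\ge\nu a+(\nu-1)(m-2),
$$

*we have*

$$
J(\Sigma_B)\le\sum_{j\in B}v_j+\sum_{i=0}^{k-1}w_{a+im}. \tag{9}
$$

**Proof.** See Appendix B. $\square$

Take $k=m=1$ and $a=\lceil p/\nu\rceil$, and sum (9) over $p$. Each $w_a$ occurs at most $\nu$ times, so

$$
J_1(D)\le\nu J(D). \tag{10}
$$

Thresholding is therefore within a factor 3 of the optimum for all penalties.

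### 4.2. Arbitrary losses and universal partitions

Fix integers $K\ge6$ and $H\ge1$, and a number $\eta\in(1/K,1/5)$. For each shift $\theta\in\{0,1/H,\dots,(H-1)/H\}$ and each integer $t\ge0$, let

$$
\xi_t=(\eta K)^{t+\theta},\qquad L_t=\lfloor\xi_t\rfloor,\qquad m_t=\lceil\eta\xi_t\rceil.
$$

The partition $\pi_\theta$ consists of $\{1,\dots,L_0\}$ and, for each $t\ge0$, the residue classes modulo $m_t$ within $\{L_t+1,\dots,L_{t+1}\}$. All sets are intersected with $\{1,\dots,n\}$, and empty sets are discarded.

**Theorem 3.** *Every block of $\pi_\theta$ has at most $K$ elements. For all penalties of index $\nu\in\{2,3\}$ and all $D$,*

$$
\frac1H\sum_\theta J_{\pi_\theta}(D)\le\left(1+\frac1H+\frac{\log\big(\nu/(1-5\eta)\big)}{\log(\eta K)}\right)J(D). \tag{11}
$$

**Proof.** The bound on the sizes follows from $L_0\le\eta K$ and $L_{t+1}\le K\eta\xi_t\le Km_t$.

We may assume that $J(D)<\infty$. Take any pair $(A,C)$ of finite cost, and let $v_j,w_j$ be given by Lemma 3. By (9) with $p=m=a=1$, the first block costs at most $\sum_{j\le L_0}(v_j+w_j)$.

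Now fix $t$ with $L_t<L_{t+1}$, write $m=m_t$, and put

$$
a=\left\lfloor\frac{L_t+1-(\nu-1)(m-2)}{\nu}\right\rfloor,\qquad k=\left\lceil\frac{L_{t+1}-L_t}{m}\right\rceil.
$$

The floor loses at most $(\nu-1)/\nu$. Since $L_t+1>\xi_t$ and $m-1<\eta\xi_t$,

$$
a-m+1\ge\frac{L_t+1-(2\nu-1)(m-1)}{\nu}>\frac{\xi_t}{\Gamma},\qquad\text{where }\ \Gamma=\frac{\nu}{1-5\eta}.
$$

In particular $a\ge m\ge1$. We also have $a\le L_t+1$ and $(k-1)m\le L_{t+1}-L_t-1$, so $a+(k-1)m\le L_{t+1}$.

The interval $(L_t,L_{t+1}]$ contains at most $m$ blocks. Each has at most $k$ elements and starts at some $p\ge L_t+1$, so (9) applies to it with this $a$. Because $w$ is nonincreasing, the terms involving $w$ from these blocks add up to at most

$$
m\sum_{i=0}^{k-1}w_{a+im}\le\sum_{j=a-m+1}^{a+(k-1)m}w_j\le\sum_{\xi_t/\Gamma<j\le\xi_t}w_j+\sum_{L_t<j\le L_{t+1}}w_j.
$$

Summing over $t$ and including the first block, we obtain

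$$
J_{\pi_\theta}(D)\le F_D(A,C)+\sum_jw_j\,\#\{t\ge0:\ j\le\xi_t<\Gamma j\}. \tag{12}
$$

As $t$ and $\theta$ vary, $\xi_t$ takes each value $(\eta K)^{s/H}$, $s=0,1,\dots$, exactly once. At most $1+H\log\Gamma/\log(\eta K)$ of these values lie in $[j,\Gamma j)$. Averaging (12) over $\theta$ and using $\sum_jw_j\le F_D(A,C)$ gives (11) with $F_D(A,C)$ in place of $J(D)$. It remains to take the infimum over $(A,C)$. $\square$

Theorem 3 gives the following procedure. Compute the SVD of $D$, solve the problem for each block of each $\pi_\theta$, and assemble the cheapest solution by (3). There are at most $Hn$ block problems. With $\eta=1/10$, $H=\lceil2/\varepsilon\rceil$ and $K=\lceil10\cdot6^{2/\varepsilon}\rceil$, the factor in (11) is at most $1+\varepsilon$ for all penalties. If the blocks are solved only within a factor $1+\delta$, the guarantee is multiplied by $1+\delta$.

## 5. Limits of low rank subspace clustering with bounded blocks

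One might hope to improve the logarithmic rate in (11) by adapting the partition to the data and the penalties. The next theorem rules this out.

**Theorem 4.** *For $\nu\in\{2,3\}$ and every $K\ge1$,*

$$
\rho_\nu(K)\ge1+\frac1\kappa\ge1+\frac1{2+\log_\nu K},\qquad\text{where }\ \kappa=\sum_{i\ge0}\min\{1,K\nu^{-i}\}. \tag{13}
$$

*For $\nu=2$, the bound holds whichever of (L) and (G) is required to hold.*

**Proof.** See Appendix B. $\square$

The examples have $\nu^T$ singular values, arranged in levels of geometrically growing size. A block avoids excess cost only if it meets all levels in the same proportions as the whole matrix. A block of size $K$ can keep these proportions over only about $\log_\nu K$ levels.

**Corollary 1.** *The constants $\rho_\nu(K)$ satisfy (1), and $2-1/\nu\le\rho_\nu(1)\le\nu$. For $\nu\in\{2,3\}$, the least block size that guarantees a factor $1+\varepsilon$ is $\nu^{(1+o(1))/\varepsilon}$ as $\varepsilon\to0$.*

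**Proof.** Theorem 1 gives $\rho_1(K)=1$. For the upper bound in (1), take $\eta=1/\log K$ with $K$ large, and let $H\to\infty$ in (11). The lower bound is (13). The statement about block sizes follows from these two bounds. For $K=1$, use (10) and $\kappa=\nu/(\nu-1)$. $\square$

## 6. Discussion and conclusion

The reduction of LRSC to scalar problems is exact for every coefficient penalty once the two losses satisfy (L) and (G). For all other monotone penalties, a reduction to blocks of bounded size remains available, and we have determined its worst-case accuracy to first order.

Three limitations should be noted. The block problems have bounded size but need not have closed-form solutions. The lower bound uses step penalties, and particular losses may behave much better. Finally, entrywise penalties on gross errors are not spectral and are not covered. The exact value of $\rho_\nu(K)$ for small $K$ remains open when $\nu\ge2$, including whether $\rho_\nu(1)=2-1/\nu$.

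## Appendix A. Singular value inequalities and Horn's problem

The following inequalities can be found in Bhatia (1997, Chapters II and III) and Horn and Johnson (1991, Chapter 3). Let $X,Y$ be square of order $d$. Weyl's inequalities state that, for $i,j\ge0$,

$$
\sigma_{i+j+1}(X+Y)\le\sigma_{i+1}(X)+\sigma_{j+1}(Y),\qquad\sigma_{i+j+1}(XY)\le\sigma_{i+1}(X)\,\sigma_{j+1}(Y). \tag{A.1}
$$

Write $x\prec_wy$ if, for every $k$, the sum of the $k$ largest entries of $x$ is at most the corresponding sum for $y$. Mirsky's inequality is

$$
|\sigma(X)-\sigma(Y)|\prec_w\sigma(X-Y). \tag{A.2}
$$

The Gel'fand–Naimark theorem gives, for every $E\subseteq\{1,\dots,d\}$,

$$
\prod_{j\in E}\sigma_j(X)\,\sigma_{d+1-j}(Y)\le\prod_{j=1}^{|E|}\sigma_j(XY). \tag{A.3}
$$

The Fan–Hoffman inequality states that the $j$th largest eigenvalue of $(X+X^\top)/2$ is at most $\sigma_j(X)$. Von Neumann's inequality $\operatorname{tr}(X^\top Y)\le\sum_j\sigma_j(X)\sigma_j(Y)$ also holds for rectangular matrices, and equality implies a simultaneous SVD (see Vidal and Favaro, 2014, Lemma 1).

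If $x\prec_wy$, then $x\le Py$ for a doubly stochastic matrix $P$. For nondecreasing convex $f$ with values in $[0,\infty]$, Jensen's inequality then gives

$$
\sum_if(x_i)\le\sum_jf(y_j). \tag{A.4}
$$

If $f$ is finite, strictly increasing and strictly convex, equality forces $x_i=y_j$ whenever $P_{ij}>0$. In that case $\sum_ix_i^2=\sum_jy_j^2$.

Let $\operatorname{Horn}(d)$ be the set of triples $(x,y,z)$ of decreasingly ordered spectra of real symmetric $d\times d$ matrices $X$, $Y$ and $X+Y$. For $E=\{i_1<\dots<i_s\}$, put $\omega(E)=(i_s-s,\dots,i_1-1)$. We use two theorems.

**(H1)** (Klyachko, 1998; Knutson and Tao, 1999; in this form, Fulton, 2000, Theorems 1–3.) A triple of decreasingly ordered vectors belongs to $\operatorname{Horn}(d)$ if and only if $\sum z_i=\sum x_i+\sum y_i$ and

$$
\sum_{i\in E_3}z_i\le\sum_{i\in E_1}x_i+\sum_{i\in E_2}y_i
$$

for all $E_1,E_2,E_3\subset\{1,\dots,d\}$ of a common size $1\le s<d$ with $(\omega(E_1),\omega(E_2),\omega(E_3))\in\operatorname{Horn}(s)$.

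**(H2)** (Klyachko, 2000; for real matrices, Alekseev et al., 2001, Theorem 4.2.) The triples $(\log\sigma(X),\log\sigma(Y),\log\sigma(XY))$, for real invertible $d\times d$ matrices $X,Y$, are exactly the elements of $\operatorname{Horn}(d)$.

The next lemma is a case of the self-averaging property of Johnston and McSwiggen (2024, Proposition 3.10); see also Bercovici and Li (2006). We include the short proof.

**Lemma 4.** *Let $(x,y,z)\in\operatorname{Horn}(mk)$. Replacing each vector by the averages of its $k$ consecutive groups of $m$ entries gives an element of $\operatorname{Horn}(k)$.*

**Proof.** The ordering and the trace identity are preserved. For $E\subset\{1,\dots,k\}$, let $\widehat E=\bigcup_{i\in E}\{(i-1)m+1,\dots,im\}$. Then $\omega(\widehat E)$ lists each entry of $m\,\omega(E)$ exactly $m$ times. If $X,Y$ realize $(\omega(E_1),\omega(E_2),\omega(E_3))$, then $mX\otimes I_m$ and $mY\otimes I_m$ realize the triple for $\widehat E_1,\widehat E_2,\widehat E_3$. By (H1), $(x,y,z)$ satisfies the inequality for these enlarged sets. Dividing it by $m$ gives the inequality for $E_1,E_2,E_3$ and the averages. The lemma follows from (H1). $\square$

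## Appendix B. Proofs of the main results

### B.1. Proof of Lemma 2

Pad $X,Y$ with zeros so that their order is at least $mk$. Obtain $X_0$ from $X$ by setting its $a-1$ largest singular values to zero, and $Y_0$ from $Y$ by doing the same to its $b-1$ largest. Then $\sigma_j(X_0)=\sigma_{j+a-1}(X)$ and $\sigma_j(Y_0)=\sigma_{j+b-1}(Y)$. For either operation, $X\circ Y-X_0\circ Y_0$ has rank at most $a+b-2$. By (A.1), $\sigma_j(X_0\circ Y_0)\ge\sigma_{j+a+b-2}(X\circ Y)$. It therefore suffices to treat $a=b=1$.

Let $U_1,V_1$ contain the first $mk$ left and right singular vectors of $X\circ Y$, and let $\Delta=\operatorname{diag}(\sigma_j(X\circ Y))_{j\le mk}$.

*Sums.* Let $X_1,Y_1$ be the symmetric parts of $U_1^\top XV_1$ and $U_1^\top YV_1$, so that $X_1+Y_1=\Delta$. By the Fan–Hoffman inequality, their $j$th eigenvalues are at most $\sigma_j(X)$ and $\sigma_j(Y)$, respectively. Lemma 4 gives symmetric $k\times k$ matrices $X_2,Y_2$ such that the spectra of $X_2,Y_2,X_2+Y_2$ are the group averages of those of $X_1,Y_1,\Delta$. The average of group $i+1$ lies between the entries with indices $im+1$ and $im+m$.

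Let $X',Y'$ be the positive parts of $X_2,Y_2$. They satisfy the two upper bounds. The lower bound follows from $X'+Y'\succeq X_2+Y_2$.

*Products.* Let $W$ have $mk$ orthonormal columns whose span contains the range of $YV_1$. Put $X_1=U_1^\top XW$ and $Y_1=W^\top YV_1$. Then $X_1Y_1=\Delta$, $\sigma(X_1)\le\sigma(X)$ and $\sigma(Y_1)\le\sigma(Y)$.

If $X_1,Y_1$ are invertible, apply (H2), then Lemma 4, then (H2) again. This gives real $k\times k$ matrices $X',Y'$ such that the singular values of $X',Y',X'Y'$ are the geometric means, over consecutive groups, of those of $X_1,Y_1,\Delta$. Each geometric mean lies between the first and last entries of its group, which proves the three bounds.

Otherwise, approximate $X_1,Y_1$ by invertible matrices. The resulting matrices $X',Y'$ stay bounded, and the limit of a convergent subsequence satisfies the required inequalities. $\square$

### B.2. Proof of Lemma 3

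Normalize the pair, and put $R=A-AC$ and $G=D-A$. Define

$$
\lambda_j=\sigma_j(A),\qquad c_j=\sigma_j(C),\qquad u_j=r(c_j)+\ell(\sigma_j(R)),\qquad\gamma_j=g(\sigma_j(G)).
$$

The sequences $u$ and $\gamma$ are nonincreasing, and $\sum_j(u_j+\gamma_j)=F_D(A,C)$.

Let $\Phi(X)=\inf_{C'}\{r[C']+\ell[X-XC']\}$. This is the function $J$ for the noise penalty that is infinite away from zero. By Lemma 1(b), $\Phi$ is monotone in the singular values. Given $m$ and $k$, write $\Lambda_q=\operatorname{diag}(\lambda_{q+im})_{0\le i<k}$.

*The product step.* We claim that

$$
\Phi(\Lambda_q)\le\sum_{i=0}^{k-1}u_{a+im}\qquad\text{if }q\ge2a+m-2. \tag{B.1}
$$

It suffices to find $C'$ such that, for $0\le i<k$,

$$
\sigma_{i+1}(C')\le c_{a+im},\qquad\sigma_{i+1}(\Lambda_q-\Lambda_qC')\le\sigma_{a+im}(R). \tag{B.2}
$$

Suppose first that $c_1<1$, so that $A=RS$ with $S=(I-C)^{-1}$. Lemma 2 with $b=a$ gives $R',S'$ satisfying

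$$
\sigma_{i+1}(R')\le\sigma_{a+im}(R),\qquad\sigma_{i+1}(S')\le\frac1{1-c_{a+im}},\qquad\sigma(R'S')\ge\sigma(\Lambda_q).
$$

Multiply $S'$ on the right by an orthogonal matrix to make it positive semidefinite, and then raise its eigenvalues below 1 to 1. The second inequality persists because its right side is at least 1. The third persists because the old $S'$ equals the new one times a contraction. So we may assume that $S'\succeq I$.

By Lemma 1(b), $\Lambda_q=ZR'S'O$ with $Z$ a contraction and $O$ orthogonal. Set $C'=O^\top(I-S'^{-1})O$. Then $\Lambda_q-\Lambda_qC'=ZR'O$, and (B.2) holds.

If $c_1=1$, apply this construction to $(A,sC)$ and let $s\uparrow1$. The matrix $\Lambda_q$ is fixed, the matrices $C'$ are contractions, and $A-sAC\to R$. A subsequential limit of the $C'$ therefore satisfies (B.2). The penalties are applied only after this limit, so they need not be continuous.

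*The sum step.* We also have

$$
J(\Sigma_B)\le\Phi(\Lambda_q)+\sum_{i=0}^{k-1}\gamma_{a+im}\qquad\text{if }q\ge1\text{ and }p\ge q+a+m-2. \tag{B.3}
$$

Indeed, apply Lemma 2 to $D=A+G$ with starting indices $q$ and $a$. It gives $A',G'$ with $\sigma(A')\le\sigma(\Lambda_q)$, $\sigma_{i+1}(G')\le\sigma_{a+im}(G)$ and $\sigma(A'+G')\ge\sigma(\Sigma_B)$. By Lemma 1(b), $J(\Sigma_B)\le J(A'+G')\le\Phi(A')+g[G']$, which implies (B.3).

*Conclusion.* There are three cases.

1. If neither condition holds, combine (B.1) and (B.3) with $q=2a+m-2$. This proves (9) for $p\ge3a+2m-4$, with $v_j=0$ and $w_j=u_j+\gamma_j$.

2. If (G) holds, use $\Lambda_p$ as the dictionary for $\Sigma_B$ and apply (B.1) with $q=p$. This proves (9) for $p\ge2a+m-2$, with $v_j=g(|\sigma_j-\lambda_j|)$ and $w_j=u_j$. The bound on $\sum_j(v_j+w_j)$ follows from (5).

3. If (L) holds, apply (B.3) with $q=a$. Diagonal coefficient matrices give $\Phi(\Lambda_a)\le\sum_i\Phi(\lambda_{a+im})$, where scalars are read as $1\times1$ matrices. This proves (9) for $p\ge2a+m-2$, with $v_j=0$ and $w_j=\Phi(\lambda_j)+\gamma_j$. The sequence $w$ is nonincreasing, and (6) gives $\sum_j\Phi(\lambda_j)\le\sum_ju_j$.

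In each case $v$ and $w$ do not depend on $p,m,k,a$. $\square$

### B.3. Proof of Theorem 4

We use the factorization (8). Declare $\nu$ of the symbols $G,R,S$ *active*, always including $S$. Fix an integer $T\ge1$.

*The penalties.* Consider the scalar expression $G+RS$, with any inactive symbol set to 1. For $x\in[2,3]$, let $z(x)$ be its value when all active symbols equal $x$. Let $y(x)$ be its largest value when one active symbol equals $x$ and the other active symbols equal 3. The function $z$ is continuous, and $y(x)<z(3)$ for $x<3$. Starting from $x_T=2$, we can therefore choose

$$
2=x_T<x_{T-1}<\dots<x_0<3\qquad\text{with}\qquad z(x_t)>y(x_{t+1})\quad(0\le t<T). \tag{B.4}
$$

Define

$$
f(x)=\sum_{t=0}^{T-1}\nu^{-t}\,\mathbf 1\{x>x_{t+1}\}\quad(x\le3),\qquad f(x)=\infty\quad(x>3).
$$

Let $r(c)=f(1/(1-c))$ for $c<1$, and $r(c)=\infty$ otherwise. Let $\ell=f$ if $R$ is active, and $g=f$ if $G$ is active. An inactive symbol receives the penalty that is 0 on $[0,1]$ and $\infty$ elsewhere. That penalty has both convexity properties, whereas $f$ has neither, since it has a finite jump at 2. So the index is $\nu$, and for $\nu=2$ we can choose which condition holds.

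*The data.* We construct positive definite matrices $G_t,R_t,S_t$ of order $\nu^t$, for $t=0,\dots,T$. An inactive matrix is the identity. Each active matrix has eigenvalue $x_0$ once and eigenvalue $x_s$ with multiplicity $\nu^s-\nu^{s-1}$, for $1\le s\le t$. The matrix $D_t=G_t+(S_tR_t^2S_t)^{1/2}$ will satisfy

$$
\sigma_1(D_t)>y(x_1),\qquad\sigma_{\nu^s}(D_t)>z(x_s)\quad(1\le s\le t). \tag{B.5}
$$

For $t=0$ this holds by (B.4), since $D_0=z(x_0)$.

Given stage $t<T$, put $d=\nu^t$ and $x=x_{t+1}$. Extend each active matrix $X_t$ to $X=X_t\oplus xI$ of order $\nu d$, and extend an inactive matrix to the identity. This replaces $D_t$ by $D_t\oplus z(x)I$, which preserves (B.5).

View $\mathbb R^{\nu d}$ as $\nu$ copies of $\mathbb R^d$. For each active $X$, the range of $X-xI$ is the first copy. For $i=2,\dots,\nu$, conjugate the $i$th active matrix by the rotation that acts as

$$
\begin{pmatrix}\cos\beta\,I_d&-\sin\beta\,I_d\\ \sin\beta\,I_d&\cos\beta\,I_d\end{pmatrix}
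$$

on the first and $i$th copies and as the identity on the rest. Call the resulting matrices $G,R,S$; they form stage $t+1$. For small $\beta>0$, the strict inequalities (B.5) persist by continuity. The ranges of the active matrices $X-xI$ now span $\mathbb R^{\nu d}$, so their kernels intersect only in zero.

It remains to prove the new inequality $\sigma_{\nu d}(D_{t+1})>z(x)$. Let $\mu_X=x$ for active $X$ and $\mu_X=1$ otherwise, so that $X\succeq\mu_XI$. Put $A=(SR^2S)^{1/2}$. For every unit vector $v$,

$$
\|Av\|=\|RSv\|\ge\mu_R\|Sv\|\ge\mu_R\mu_S.
$$

Hence $A\succeq\mu_R\mu_SI$ and $G+A\succeq z(x)I$. Suppose that $v^\top(G+A)v=z(x)$. Then $Gv=\mu_Gv$ and $Av=\mu_R\mu_Sv$. Equality holds throughout the last display, which forces $Sv=\mu_Sv$ and then $Rv=\mu_Rv$. So $v$ lies in all the kernels above, a contradiction. This completes the induction.

Let $D=D_T$. Take $A=(S_TR_T^2S_T)^{1/2}$ and $C=I-S_T^{-1}$. Then $D-A=G_T$ and $r[C]=f[S_T]$, and $A-AC=AS_T^{-1}$ has the same singular values as $R_T$. Each active matrix has exactly $\nu^t$ eigenvalues above $x_{t+1}$, so it costs $T$. Therefore

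$$
J(D)\le\nu T. \tag{B.6}
$$

*The cost of one block.* Let $B\subseteq\{1,\dots,\nu^T\}$ be nonempty, and put

$$
\delta_t=|B\cap\{1,\dots,\nu^t\}|,\qquad e_t=\nu^{-t}\delta_t\qquad(0\le t\le T).
$$

Take a normalized pair of finite cost for $\Sigma_B$. Then $I-C$ is invertible and $\Sigma_B=G+RS$ as in (8). The active matrices have spectral norm at most 3, and an inactive matrix has spectral norm at most 1. The cost is the sum of $f[X]$ over the active $X$. For such $X$, let $k_t(X)$ be the number of its singular values above $x_{t+1}$. By (A.1),

$$
\sigma_{i+j+k+1}(G+RS)\le\sigma_{i+1}(G)+\sigma_{j+1}(R)\,\sigma_{k+1}(S).
$$

We apply this inequality in two ways, for each $0\le t<T$.

- Set the index belonging to one active $X$ equal to $k_t(X)$, and the other indices to zero. Then $\Sigma_B$ has at most $k_t(X)$ singular values above $y(x_{t+1})$. By (B.4) and (B.5), it has at least $\delta_t$. Hence $k_t(X)\ge\delta_t$.

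- Set the index belonging to every active $X$ equal to $k_t(X)$, and any other index to zero. Then $\Sigma_B$ has at most $\sum_Xk_t(X)$ singular values above $z(x_{t+1})$. By (B.5), $\sum_Xk_t(X)\ge\delta_{t+1}$.

The cost equals $\sum_{t<T}\nu^{-t}\sum_Xk_t(X)$, so

$$
J(\Sigma_B)\ge\sum_{t=0}^{T-1}\nu^{-t}\max\{\nu\delta_t,\delta_{t+1}\}=\nu\sum_{t=0}^{T-1}\max\{e_t,e_{t+1}\}. \tag{B.7}
$$

*Summing over the blocks.* Suppose that $|B|\le K$, and choose $s$ with $e_s=\max_te_t$. In (B.7), bound the maximum below by $e_{t+1}$ for $t<s$ and by $e_t$ for $t\ge s$. This gives

$$
J(\Sigma_B)\ge\nu\left(\sum_{t=0}^Te_t+e_s-e_0-e_T\right).
$$

Let $t_0$ be the first index with $\delta_{t_0}\ge1$. Then $e_s\ge\nu^{-t_0}$ and $e_{t_0+i}\le K\nu^{-t_0-i}$. Hence $e_{t_0+i}\le e_s\min\{1,K\nu^{-i}\}$, and so $\sum_te_t\le\kappa e_s$. It follows that

$$
J(\Sigma_B)\ge\nu\left(\Big(1+\frac1\kappa\Big)\sum_{t=0}^Te_t-e_0-e_T\right).
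$$

For each $t$, the numbers $e_t$ belonging to the blocks of any partition add up to 1. Consequently

$$
J_K(D)\ge\nu\big((1+1/\kappa)(T+1)-2\big).
$$

Comparing with (B.6) and letting $T\to\infty$ proves $\rho_\nu(K)\ge1+1/\kappa$.

Finally, write $K=\nu^{k+u}$ with $k$ an integer and $0\le u<1$. Since $\nu^u\le1+(\nu-1)u$,

$$
\kappa=k+1+\frac{\nu^u}{\nu-1}\le k+u+1+\frac1{\nu-1}\le\log_\nu K+2.\qquad\square
$$
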